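\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\G}{\mathscr G}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Gramian Feedback Stabilization on Time Scales]{A Short Proof of Gramian Feedback Stabilization\\on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a regressive linear system on a time scale whose controllability Gramian, taken over a nondecreasing window of bounded length, is uniformly bounded and uniformly positive definite. We give a short proof that the $\alpha$-weighted Gramian feedback of Jackson, Davis, Gravagne, and Marks makes such a system uniformly exponentially stable. The proof applies $2ab\le a^2+b^2$ on the overlap of two windows and never differentiates the Gramian. It bounds the state by a multiple of $e_{\ominus\alpha}^2$ for every $\alpha>0$. In DaCunha's sense this gives the originally asserted rate $\alpha$ when $\alpha\mu_{\max}\le(\sqrt5-1)/2$, where $\mu_{\max}$ is the supremum of the graininess, and any prescribed rate below $1/\mu_{\max}$ for a suitable $\alpha$. In conclusion, an example shows that the original assertion is false without the restriction on $\alpha\mu_{\max}$.
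\end{abstract}

\maketitle

\section{Introduction}

Stabilizing feedback built from the inverse of a controllability Gramian goes back to Lukes \cite{Lu} and Kleinman \cite{Kl}, and Slemrod \cite{Sl} used a weight in the Gramian to prescribe the decay rate; see \cite{Ve} for this history. Time varying systems on $\R$ and $\Z$ were treated by Kwon and Pearson \cite{KwPe1,KwPe2} and by Cheng \cite{Ch}, with a textbook account in \cite{Ru}. Jackson, Davis, Gravagne, and Marks \cite[Thm.~3.3]{JDGM} extended the construction to time scales. Their proof, the only one we know in that generality, combines two lemmas, a Lyapunov criterion, and a long chain of matrix identities. The purpose of this paper is to replace all of these by one change of variables and one elementary inequality. Beyond the basic time scales calculus, no outside result is used.

One point in the original statement needs correcting. It asserts that the gain with weight parameter $\alpha$ gives decay rate $\alpha$ in the sense of DaCunha \cite{Da}. This is false in general, already for a scalar system on $\Z$ with $\alpha=3/4$. Under the hypotheses of \cite{JDGM} we prove a sharp decay estimate for every $\alpha>0$. It contains the original assertion for $\alpha\mu_{\max}\le(\sqrt5-1)/2$, and this threshold cannot be raised. It also gives rate $\alpha$ for all $\alpha>0$ when rates are measured by $e_{\ominus\alpha}$, the alternative convention mentioned in \cite{JDGM}.

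\section{Time Scales Background}

\subsection{The Time Scales Calculus}

We follow \cite{BoPe,Gu}. A \emph{time scale} $\T$ is a nonempty closed subset of $\R$, with forward jump $\sigma(t):=\inf\{s\in\T:s>t\}$ and graininess $\mu(t):=\sigma(t)-t$. We put $\mu_{\max}:=\sup_\T\mu$. All times and intervals below lie in $\T$. Norms are Euclidean, and symmetric matrices are ordered as quadratic forms.

The integral $\int_s^tf(r)\,\Delta r$ is taken over $[s,t)$ with respect to a positive measure that gives this interval mass $t-s$. In particular, $\int_s^{\sigma(s)}f(r)\,\Delta r=\mu(s)f(s)$. For locally bounded Borel $f$, we read $x^\Delta=f$ in the integrated form $x(t)-x(s)=\int_s^tf(r)\,\Delta r$, which is the usual meaning when $f$ is rd-continuous. The product rule $(XY)^\Delta=X^\Delta Y+(X\circ\sigma)Y^\Delta$ holds in this form by Fubini's theorem. If $Z$ is locally bounded and Borel, Picard iteration gives a unique solution of $x^\Delta=Zx$, $x(t_0)=x_0$, for $t\ge t_0$.

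\subsection{Generalized Exponential Functions}

Let $\mathcal R^+$ denote the rd-continuous scalar functions $p$ with $1+\mu p>0$. For $p\in\mathcal R^+$,
$$
e_p(t,s):=\exp\left(\int_s^t\frac{\log(1+\mu(r)p(r))}{\mu(r)}\,\Delta r\right),
$$
where the integrand is $p(r)$ if $\mu(r)=0$. With $p\oplus q:=p+q+\mu pq$ and $\ominus p:=-p/(1+\mu p)$, we have $e_pe_q=e_{p\oplus q}$, $e_{\ominus p}=1/e_p$, and $e_p(t,r)e_p(r,s)=e_p(t,s)$. For $t\ge s$, the formula shows that $e_p(t,s)$ is nondecreasing in $p$ and that, for constant $\alpha>0$,
\begin{equation}\label{expbound}
1\le e_\alpha(t,s)\le e^{\alpha(t-s)}.
\end{equation}

An rd-continuous matrix function $A$ is \emph{regressive} if $I+\mu A$ is invertible everywhere. Its transition matrix $\Phi_A$ is then continuous and invertible, with $\Phi_A(t,r)\Phi_A(r,s)=\Phi_A(t,s)$. For fixed $t_0$, the matrix $\Psi(t):=\Phi_A(t_0,t)$ satisfies \cite[Ch.~5]{BoPe}
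\begin{equation}\label{psi}
\Psi(\sigma(t))=\Psi(t)(I+\mu(t)A(t))^{-1},\qquad \Psi^\Delta(t)=-\Psi(\sigma(t))A(t).
\end{equation}

\section{Linear State Feedback}

Let $A(t)\in\R^{n\times n}$ and $B(t)\in\R^{n\times m}$ be rd-continuous, with $A$ regressive. We study
\begin{equation}\label{system}
x^\Delta(t)=A(t)x(t)+B(t)u(t),\qquad x(t_0)=x_0,
\end{equation}
under a feedback $u(t)=K(t)x(t)$. An output equation plays no role and is omitted.

\begin{definition}
Let $\lambda>0$. The closed-loop system is \emph{uniformly exponentially stable with rate $\lambda$} \cite{Da} if $-\lambda\in\mathcal R^+$ and there is a constant $\gamma$ such that
$$
\|x(t)\|\le\gamma\,e_{-\lambda}(t,t_0)\|x_0\|\qquad\text{for all $t_0$, $x_0$, and $t\ge t_0$}.
$$
It has \emph{$\ominus$-rate $\lambda$} (cf.\ \cite{PeRa}) if such a bound holds with $e_{\ominus\lambda}$ in place of $e_{-\lambda}$.
\end{definition}

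We first treat a system with no drift and no weight.

\begin{lemma}[{\bf Overlapping Windows}]\label{overlap}
Let $H(t)\ge0$ be a symmetric, locally bounded, Borel matrix function, and let $\C:\T\to\T$ be nondecreasing with $\C(t)>t$. Suppose that
$$
P(t):=\int_t^{\C(t)}H(r)\,\Delta r
$$
has a locally bounded inverse. If $z^\Delta=-HP^{-1}z$ on $[a,b]$, then $V:=z^TP^{-1}z$ satisfies $V(b)\le V(a)$.
\end{lemma}

\begin{proof}
Put $v:=P^{-1}z$, so that $z^\Delta=-Hv$ and $V=v^Tz=v^TPv$. Take $s<t$ in $[a,b]$ with $t\le\C(s)$. The windows at $s$ and $t$ overlap in $[t,\C(s))$, so $S:=\int_t^{\C(s)}H(r)\,\Delta r$ satisfies $0\le S\le P(s)$ and $S\le P(t)$. Since $z(s)=P(s)v(s)$,
$$
z(t)=Sv(s)+E,\qquad E:=\int_s^tH(r)[v(s)-v(r)]\,\Delta r.
$$
Multiply by $2v^T(t)$ and use
$$
2v^T(t)Sv(s)\le v^T(t)Sv(t)+v^T(s)Sv(s)\le V(t)+V(s)
$$
to obtain
\begin{equation}\label{key}
V(t)-V(s)\le2v^T(t)E.
\end{equation}

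If $t=\sigma(s)$, then $t\le\C(s)$ automatically and $E=0$. This already proves the lemma when $[a,b]$ is finite. In general, we show that $E$ is negligible on short steps. Let $c$ bound $\|H\|$ on $[a,\C(b)]$ and $\|P^{-1}\|$, $\|v\|$ on $[a,b]$, and put $g(t):=t+\C(t)$. For $s\le r\le t$,
$$
\|v(r)-v(s)\|=\bigl\|P^{-1}(r)\bigl(z(r)-z(s)-[P(r)-P(s)]v(s)\bigr)\bigr\|\le2c^3[g(t)-g(s)],
$$
because $\|z(r)-z(s)\|\le c^2(r-s)$ and $\|P(r)-P(s)\|\le c[g(r)-g(s)]$. Also $1\le c\|P(s)\|\le c^2(\C(s)-s)$, so $t\le\C(s)$ whenever $t-s\le c^{-2}$. Thus, for $0<\delta\le c^{-2}$, \eqref{key} gives
\begin{equation}\label{step}
V(t)-V(s)\le4c^5\delta\,[g(t)-g(s)]\qquad\text{if $t-s\le\delta$ or $t=\sigma(s)$}.
\end{equation}
Finitely many such steps lead from $a$ to $b$: always take the longest one available in $[a,b]$, and any two consecutive steps advance by more than $\delta$. Summing \eqref{step} gives $V(b)-V(a)\le4c^5\delta[g(b)-g(a)]$. Now let $\delta\to0$.
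\end{proof}

For $\alpha>0$, the \emph{$\alpha$-weighted controllability Gramian} of \cite{JDGM} is
$$
\G_{C_\alpha}(t,t_f):=\int_t^{t_f}e_\alpha(t,s)^4\,\Phi_A(t,\sigma(s))B(s)B^T(s)\Phi_A^T(t,\sigma(s))\,\Delta s.
$$
The ordinary Gramian $\G_C(t,t_f)$ is the same integral without the factor $e_\alpha(t,s)^4$. The hypotheses below are those of \cite[Thm.~3.3]{JDGM}, except that $\C$ need not increase strictly. They force $\mu_{\max}\le M$.

\begin{theorem}[{\bf Gramian Exponential Stability Criterion}]\label{main}
Consider the regressive system \eqref{system}. Suppose that $\C:\T\to\T$ is nondecreasing and that, for some constants $M,\varepsilon_1,\varepsilon_2>0$ and all $t\in\T$,
\begin{equation}\label{hyp}
0<\C(t)-t\le M,\qquad \varepsilon_1I\le\G_C(t,\C(t))\le\varepsilon_2I.
\end{equation}
For $\alpha>0$, apply the gain
\begin{equation}\label{gain}
K(t):=-B^T(t)(I+\mu(t)A^T(t))^{-1}\G_{C_\alpha}^{-1}(t,\C(t)).
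\end{equation}
Then every closed-loop solution satisfies
\begin{equation}\label{decay}
\|x(t)\|\le e^{2\alpha M}\sqrt{\varepsilon_2/\varepsilon_1}\;e_{\ominus\alpha}(t,t_0)^2\,\|x_0\|,\qquad t\ge t_0.
\end{equation}
Consequently, the closed-loop system has $\ominus$-rate $\alpha$, and it is uniformly exponentially stable with rate
$$
\lambda_\alpha:=\frac{\alpha}{1+\alpha\mu_{\max}}+\frac{\alpha}{(1+\alpha\mu_{\max})^2}.
$$
In particular:
\begin{enumerate}
\item[(i)] it has rate $\alpha$ whenever $\alpha\mu_{\max}\le(\sqrt5-1)/2$;
\item[(ii)] it has any prescribed rate $\lambda>0$ with $\lambda\mu_{\max}<1$ if $\alpha:=\lambda/(1-\lambda\mu_{\max})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $W(t):=\G_{C_\alpha}(t,\C(t))$. By \eqref{expbound}, the weight lies between $e^{-4\alpha M}$ and $1$ on each window, so
\begin{equation}\label{W}
\varepsilon_1e^{-4\alpha M}I\le W(t)\le\varepsilon_2I.
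\end{equation}
Hence $K$ is well defined and locally bounded, and it is Borel because $\C$ is monotone.

Fix $t_0$, let $\Psi$ be as in \eqref{psi}, and set
$$
z:=\Psi x,\qquad w(t):=e_\alpha(t_0,t)^4,\qquad D(t):=\Psi(\sigma(t))B(t),\qquad H:=wDD^T.
$$
The composition laws for $e_\alpha$ and $\Phi_A$ give
$$
P(t):=\int_t^{\C(t)}H(r)\,\Delta r=w(t)\Psi(t)W(t)\Psi^T(t).
$$
So $P^{-1}$ is locally bounded and $W^{-1}x=w\Psi^TP^{-1}z$. By \eqref{psi}, the feedback is $u=-wD^TP^{-1}z$, and the product rule gives $z^\Delta=Du=-HP^{-1}z$. Lemma~\ref{overlap} therefore applies to $V=z^TP^{-1}z=w^{-1}x^TW^{-1}x$. Together with \eqref{W}, it yields
$$
\varepsilon_2^{-1}e_\alpha(t,t_0)^4\|x(t)\|^2\le V(t)\le V(t_0)\le\varepsilon_1^{-1}e^{4\alpha M}\|x_0\|^2,
$$
which is \eqref{decay}.

The rates can now be read off. For $t\ge t_0$ we have $e_{\ominus\alpha}^2\le e_{\ominus\alpha}$. Also $e_{\ominus\alpha}^2=e_{-\ell}$, where $\ell:=\alpha(1+\alpha\mu)^{-1}+\alpha(1+\alpha\mu)^{-2}$ satisfies $\ell\ge\lambda_\alpha$ and $1-\mu\ell=(1+\alpha\mu)^{-2}>0$. Thus every $\lambda\in(0,\lambda_\alpha]$ has $-\lambda\in\mathcal R^+$ and $e_{-\ell}\le e_{-\lambda}$, and so is a rate. For (i), note that $\alpha\le\lambda_\alpha$ exactly when $(\alpha\mu_{\max})^2+\alpha\mu_{\max}\le1$. In (ii), $\lambda$ is the first term of $\lambda_\alpha$.
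\end{proof}

Three questions help to place this argument.
\begin{itemize}
\item[(Q1)] Which of its ideas are classical?
\item[(Q2)] What does it avoid, compared with the proof in \cite{JDGM}?
\item[(Q3)] Can the rates be improved?
\end{itemize}

Regarding (Q1), the inverse Gramian is the traditional Lyapunov matrix \cite{Kl,Ch,Ru}. On $\R$ with $\C(t)=t+\delta$ and continuous $H$, the lemma amounts to the familiar computation $\dot V=-v^T[H(t)+H(t+\delta)]v$. The comparison $S\le P(t)$ is also used in \cite{JDGM}. The vector $Sv(s)$ is the state reached at time $t$ by following the minimum energy control planned at time $s$, so \eqref{key} is a form of the standard receding horizon comparison with the tail of the previous plan \cite{KeGi,MaMi}. The steps in \eqref{step} form a partition of the kind used to define the Riemann $\Delta$-integral \cite{Gu}. Our contribution is to make this comparison in the form \eqref{key}, which serves for dense and scattered points alike, in coordinates that absorb both the drift and the weight.

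As for (Q2), we need no Lyapunov theorem, no lemma on shifting rates, and no expansion of the closed-loop matrix. We never invert the Gramian of the overlap, which can be singular, and we never divide by $\mu$. Nor do we need $W^{-1}$ to be differentiable. That property is used in \cite{JDGM} but does not follow from the hypotheses: on $\R$, with $A=0$ and $B=1$, a jump of $\C$ produces a jump of $W$. Such windows are the reason for reading the closed-loop equation in integrated form.

The answer to (Q3) is no in general, as the next section shows.

\section{Examples}

\begin{example}[{\bf Sharpness of the Rate}]
Fix $\alpha,h>0$ and an integer $k\ge2$, and put $q:=1+\alpha h$. On $\T=h\Z$, take the scalar system with $1+hA=B=q^{-2}$ and the strictly increasing window $\C(t)=t+kh$. Then $\Phi_A(t,\sigma(s))B=q^{2(s-t)/h}$ and $e_\alpha(t,s)=q^{-(s-t)/h}$, so
$$
\G_C(t,\C(t))=h\sum_{j=0}^{k-1}q^{4j},\qquad \G_{C_\alpha}(t,\C(t))=kh.
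$$
Thus \eqref{hyp} holds, $K=-1/(kh)$, and the closed-loop system is
$$
x(t+h)=\Bigl(1-\frac1k\Bigr)q^{-2}x(t)=\Bigl(1-\frac1k\Bigr)(1-h\lambda_\alpha)\,x(t).
$$
Rate $\lambda$ requires this multiplier to be at most $1-h\lambda$. For any given $\lambda>\lambda_\alpha$, that fails once $k$ is large. In particular, rate $\alpha$ fails for large $k$ whenever $(\sqrt5-1)/2<\alpha h<1$, although $-\alpha\in\mathcal R^+$. For instance, $h=1$, $\alpha=3/4$, and $k=5$ give the multiplier $64/245>1/4=1-\alpha$. So the restriction in (i) must be added to \cite[Thm.~3.3]{JDGM}.
\end{example}

\begin{example}[{\bf The Range of Prescribed Rates}]
If $\lambda\mu_{\max}>1$, then $-\lambda\notin\mathcal R^+$, so the only case left out of (ii) is $\lambda\mu_{\max}=1$. There it can happen that no gain achieves rate $\lambda$. Let $\T=\{t_0<t_1<\cdots\}$ with $\mu(t_j)=1-1/(j+2)$. Let $A=0$, let $B(t_j)$ alternate between the two standard basis vectors of $\R^2$, and let $\C=\sigma\circ\sigma$. Then \eqref{hyp} holds with $\varepsilon_1=1/2$, $\varepsilon_2=1$, and $M=2$. For any gain, a unit vector in the kernel of $K(t_j)$ is unchanged by the step from $t_j$ to $t_{j+1}$. Rate $\lambda=1$ would therefore require $1\le\gamma/(j+2)$ for every $j$, which is impossible.
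\end{example}

\end{document}
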